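# Instrumented Principal Component Analysis with Cross-Sectional Dependence of Unknown Form

Claude

*Autonomous unpublished manuscript*

## Abstract

Kelly, Pruitt and Su (2020) prove that the IPCA estimator is $\sqrt{NT}$-normal when individuals are conditionally independent and $T/N\to0$. We attain the same limit when the errors have an unknown $N\times N$ covariance matrix with no sparsity, cluster structure or spatial ordering. Our estimator uses movements in the factor loadings to cancel the bias caused by this dependence. The requirement $T/N\to0$ becomes $T_*/N\to0$, where $T_*=(1+v)^2/\rho^2$, $\rho$ is the size of the loading movements, and $v^2$ is the quadratic variation of the error covariances. With constant covariances, movements of any order larger than $N^{-1/2}$ remove all restrictions on $T/N$. We prove that the condition $\min\{T,T_*\}/N\to0$ is necessary for any estimator to attain this limit.

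**Keywords:** IPCA, Approximate Factor Model, Cross-Sectional Dependence, Incidental Parameters, Minimax Rate, Large Panel

# 1 Introduction

A few factors rarely absorb all the comovement in an economic panel. Firms share suppliers and investors, countries share borders, and the econometrician seldom knows which residuals are linked. For this reason, the approximate factor model of Chamberlain and Rothschild (1983) only bounds the eigenvalues of the error covariance matrix. This paper asks when instrumented principal component analysis (IPCA) supports standard inference at that level of generality.

For individuals $i=1,\dots,N$ and dates $t=1,\dots,T$, the model is

$$x_t=C_t\Gamma^0f_t+e_t. \tag{1}$$

The $N$-vector $x_t$ and the $N\times L$ instrument matrix $C_t$ are observed. The $K$ factors $f_t$ are latent, and the $L\times K$ matrix $\Gamma^0$ is the parameter of interest.

Theorem 3 of Kelly, Pruitt and Su (2020), henceforth KPS, gives a centered $\sqrt{NT}$-normal limit for the least squares estimator. It assumes that individuals are i.i.d. given aggregate information, that the second moment of the instruments is constant, and that $T/N\to0$. The last condition suppresses a bias of order $1/N$ that comes from estimating a new factor at each date.

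This bias depends on the error covariance matrix, and the corrections known to us rely on that matrix being diagonal. The closest work is Choi and Yuan (2025, Theorem 4.1). Their debiased estimator allows a growing $L$ and requires $T/N^3\to0$, with errors that are independent across individuals and have a common variance at each date. The rate for regressed PCA in Chen, Roussanov and Wang (2023, Theorem 3.1) retains the $1/N$ term. The same model arises in multi-task regression, where Duchi et al. (2022) allow heterogeneous noise and Cai, Chakraborty and Kpotufe (2026) obtain sharp rates for independent homoskedastic noise. We leave all $N(N-1)/2$ covariances unknown.

**Estimation** At each date, the part of $x_t$ orthogonal to the loadings is pure noise. The bias involves the covariance between this part and the noise along the loadings, which the factors conceal. When loadings move, a direction concealed at one date is exposed at another. We therefore add to the IPCA score quadratic forms in the residuals of other dates, chosen so that the covariances cancel. The covariance matrix is never estimated.

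The idea is related to Sentana and Fiorentini (2001) and Doz and Renault (2004), who use changing factor variances to identify factor models with a fixed cross section. Here factor variances may be constant, and the information comes from the loadings.

**Asymptotic Results** Theorem 2 shows that the new estimator has the limit found by KPS whenever

$$T_*/N\to0,\qquad T_*:=(1+v)^2/\rho^2. \tag{2}$$

Here $\rho$ measures the movement of the loadings and $v^2$ is the quadratic variation of the covariances between distinct individuals. Individual variances may change freely, and the instruments need not be stationary. If covariances are constant, any $\rho\gg N^{-1/2}$ suffices. If $\rho$ is fixed, the covariance matrix may undergo $o(N)$ arbitrary breaks at unknown dates. In neither case is $T/N$ restricted.

**Necessity** Theorem 3 shows that the limit is attainable if and only if $\min\{T,T_*\}/N\to0$. Thus the condition of KPS cannot be relaxed under unknown dependence if loadings are static, and (2) is exactly the relaxation that moving loadings permit.

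**Outline** Section 2 states the assumptions and Section 3 constructs the estimator. Section 4 derives its asymptotic distribution, Section 5 gives the lower bounds, and Section 6 concludes. Notation and proofs are in the Appendix.

# 2 The Data Generating Process

## 2.1 Parameters

The dimensions $K<L$ are fixed and $N,T\to\infty$. The data generating process may change with $(N,T)$, so our results are uniform over models that satisfy the assumptions with a common constant $\kappa\ge1$.

We use the normalization $\Theta_{\rm X}$ of KPS, which sets the top $K\times K$ block of $\Gamma$ to the identity. Write

$$\Gamma(\theta)=[\mathbb I_K;0]+\sum_{j=1}^p\theta_jE_j,\qquad p=K(L-K),$$

where the $E_j$ are the coordinate matrices of the lower block, and let $\Gamma^0=\Gamma(\theta^0)$. The loadings are $B_t(\theta)=C_t\Gamma(\theta)$, and $M_t(\theta)$ projects onto the orthogonal complement of their columns. Put $D_t^j(\theta)=M_t(\theta)C_tE_j$. With these matrices evaluated at $\theta^0$, define

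$$H_{jk}=\frac1{NT}\sum_tf_t^\top D_t^{j\top}D_t^kf_t,\qquad Z_j=\frac1{NT}\sum_te_t^\top D_t^jf_t.$$

A matrix is *hollow* if it is symmetric with zero diagonal. The *leverage* of a matrix is the largest diagonal entry of the projection onto its columns.

## 2.2 Assumptions

**Assumption A** (Instruments and Factors)**.** *We have $\|\theta^0\|\le\kappa$, and with probability approaching one:*

1. *For every $t$, the eigenvalues of $C_t^\top C_t/N$ lie in $[1/\kappa,\kappa]$ and $C_t$ has leverage at most $1/4$.*
2. *$T^{-1}\sum_tf_tf_t^\top\succeq\mathbb I_K/\kappa$ and $T^{-1}\sum_t\|f_t\|^4\le\kappa$.*

We consider two timing conventions. For *strictly exogenous* instruments, let $\mathfrak C_t=\sigma(C_1,\dots,C_T)$. For *predetermined* instruments, let $\mathfrak C_t=\sigma(C_1,\dots,C_t)$. The second convention allows instruments, such as momentum, that depend on past errors.

**Assumption B** (Errors)**.**

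1. *For all bounded vectors $u_t$ measurable with respect to $\mathfrak C_t\vee\sigma(f_1,\dots,f_t)$,*
$$\mathbb E\Big(\sum_tu_t^\top e_t\Big)^2\le\kappa\,\mathbb E\sum_t\|u_t\|^2.$$
2. *There are symmetric matrices $\Sigma_t$ and a number $v=v_{NT}\ge0$ such that, almost surely,*
$$\max_t\|\Sigma_t\|_{\rm op}\le\kappa,\qquad\sum_{t\ge2}\|\Sigma_t-\Sigma_{t-1}\|_{\rm op}^2\le v^2, \tag{3}$$
*and, for all bounded $\mathfrak C_t$-measurable hollow matrices $A_t$,*
$$\mathbb E\Big(\sum_t\langle A_t,e_te_t^\top-\Sigma_t\rangle\Big)^2\le\kappa\,\mathbb E\sum_t\|A_t\|_*^2.$$

Only the off-diagonal entries of $\Sigma_t$ need to be error covariances. Heteroskedasticity therefore does not contribute to $v$. The next lemma gives primitive conditions.

**Lemma 1** (Sufficient Conditions)**.** *Suppose that (3) holds and that, for all $t$, $i\ne i'$ and $u\in\mathbb R^N$,*

$$\mathbb E[e_t|\mathfrak F_t]=0,\qquad\mathbb E[e_{i,t}e_{i',t}|\mathfrak F_t]=\Sigma_{t,ii'},\qquad\mathbb E[(u^\top e_t)^4|\mathfrak F_t]\le\kappa\|u\|^4.$$

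*Then Assumption B holds, possibly with a larger $\kappa$, in each of two cases.*

- *(MD) $\mathfrak F_t=\mathfrak C_t\vee\sigma(f_1,\dots,f_t,e_1,\dots,e_{t-1})$.*
- *(SD) $\mathfrak F_t$ is generated by all instruments and factors. Given these, the maximal correlation between $e_t$ and $e_{t+k}$ is at most $\alpha_k$, with $\sum_k\alpha_k\le\kappa$.*

Case (MD) has martingale difference errors, and case (SD) allows serial dependence. Both use a conditional mean restriction, which is stronger than the orthogonality condition in Assumption A of KPS.

Now fix an integer $h\ge2$ and let $\rho=\rho_{NT}\in[T^{-1/2},1]$. Date $t$ is *mobile* at $\theta$ if there are sample dates $t_1,t_2\in[t-h,t-1]$ such that $[B_t,B_{t_1},B_{t_2}]$ has leverage at most $1/4$ and

$$\sigma_{\min}(J)^2\ge\rho\,\sigma_{\max}(J)>0,\qquad J:=N^{-1/2}M_t[B_{t_1},B_{t_2}]\in\mathbb R^{N\times2K}. \tag{4}$$

When $J$ is well conditioned, (4) says that a typical loading has recently changed by an amount of order at least $\rho$.

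**Assumption C** (Moving Loadings)**.** *With probability approaching one, for every $\theta$ with $\|\theta-\theta^0\|\le1/\kappa$, at most $\kappa\sqrt T/\rho$ dates are not mobile.*

Every panel satisfies Assumption C with $\rho=T^{-1/2}$. At the other extreme, suppose that the instruments are bounded and that $\sigma_{\min}(N^{-1/2}[B_t,B_{t-1},B_{t-2}])$ is uniformly bounded away from zero at $\theta^0$. This singular value is a lower bound for $\sigma_{\min}(J)$, and the leverage is $O(1/N)$. Hence every date $t>2$ is mobile near $\theta^0$ with a fixed $\rho$. Time-invariant instruments, such as a constant, are allowed, because the condition concerns only the loadings.

**Assumption D** (Central Limit Theorem)**.** *$H\xrightarrow{p}H^0$ and $\sqrt{NT}Z\xrightarrow{d}{\rm Normal}(0,\mathbb V)$ for constant matrices $H^0$ and $\mathbb V$.*

This is the counterpart of Assumption D(1) of KPS. Proposition 2 derives the normal limit in case (MD).

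# 3 Estimator as Reweighted Score

## 3.1 The Score and Its Weights

Let $\widehat\theta$ be the least squares estimator of KPS. With $B_t^+=(B_t^\top B_t)^{-1}B_t^\top$, the fitted factors are $\widehat f_t=B_t^+(\widehat\theta)x_t$, and the first-order conditions are

$$\sum_tx_t^\top G_t^j(\widehat\theta)x_t=0,\qquad G_t^j:=\tfrac12\big(D_t^jB_t^++B_t^{+\top}D_t^{j\top}\big).$$

The weight $G_t^j$ is one symmetric solution of

$$2A_t^j(\theta)B_t(\theta)=D_t^j(\theta). \tag{5}$$

For any symmetric solutions, define

$$S_j(\theta)=\frac1{NT}\sum_tx_t^\top A_t^j(\theta)x_t.$$

Since $B_t^\top D_t^j=0$, we have $S_j(\theta^0)=Z_j+(NT)^{-1}\sum_te_t^\top A_t^je_t$. All solutions of (5) thus share the leading term $Z$ and differ only in the quadratic term.

Hollow weights remove the error variances from that term. This device goes back to Rao (1970), and the version we use appears in Cattaneo, Jansson and Newey (2018) and Chao, Swanson and Woutersen (2023). To remove the covariances as well, we make the weights nearly sum to zero over time. We require the following conditions, with W.2 and W.3 holding with probability approaching one, uniformly over $j$ and $\|\theta-\theta^0\|\le1/\kappa$.

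W.1 **Timing:** $A_t^j(\theta)$ is hollow and $\mathfrak C_t$-measurable.

W.2 **Size:** Equation (5) holds, and $\sum_t\|A_t^j(\theta)\|_*^2\lesssim T/\rho^2$.

W.3 **Cancellation:** $\big|\sum_t\langle A_t^j(\theta),\Sigma_t\rangle\big|\lesssim\sqrt{TT_*}$.

## 3.2 Two Weighting Examples

Fix $j$ and $\theta$, and drop them from the notation.

**Differencing weights.** At a mobile date, take the first pair $(t_1,t_2)$ that qualifies. Lemma 3 in the Appendix gives explicit hollow matrices with

$$F_{t,1}B_{t_1}=F_{t,2}B_{t_2}=0,\qquad2(F_{t,1}+F_{t,2})B_t=D_t.$$

Let that date contribute

$$\sum_{a=1}^2\big(x_t^\top F_{t,a}x_t-x_{t_a}^\top F_{t,a}x_{t_a}\big)$$

to $NT\,S_j$. Any other date contributes $x_t^\top F_tx_t$, where $F_t$ is the hollow solution of (5) obtained from $G_t$ by Lemma 2(b). Collecting terms by date defines weights $A_t$ that satisfy (5).

**Recursive weights.** Given $A_1,\dots,A_{t-1}$, let

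$$A_t=\arg\min\big\{\|A_1+\dots+A_{t-1}+A\|:\ A\text{ hollow},\ 2AB_t=D_t\big\}. \tag{6}$$

This is a linear least squares problem. It uses neither future instruments nor the values of $\rho$, $h$ and $v$. Choosing predictable weights greedily to offset accumulated bias is an idea of Deshpande et al. (2018), who apply it to linear estimators in adaptive regression.

## 3.3 Estimator Defined by Newton Steps

Let $\widehat H$ be $H$ evaluated at $\widehat\theta$ and $\widehat f_t$. Choose a mesh $r>0$; for inference we take $r=(NT)^{-1/2}$. Let $m$ be the smallest nonnegative integer with $2^mr\ge1/N$, and put $r_k=2^{m-k}r$.

Start from $\theta_{(0)}=\widehat\theta$. For $k=0,\dots,m$, round $\theta_{(k)}$ to a nearest point $\bar\theta_{(k)}$ of the lattice $r_k\mathbb Z^p$ and set

$$\theta_{(k+1)}=\bar\theta_{(k)}+\widehat H^{-1}S(\bar\theta_{(k)}).$$

The estimator is $\widetilde\theta=\theta_{(m+1)}$. Rounding is Le Cam's discretization device (van der Vaart, 1998, Section 5.7). Applying it at successively finer scales lets us dispense with smoothness of the weights in $\theta$.

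# 4 Asymptotic Distribution of the $\Gamma$ Estimator

## 4.1 Least Squares

We first describe the starting value. Let $b_j=(NT)^{-1}\sum_te_t^\top G_t^j(\theta^0)e_t$.

**Proposition 1** (Least Squares Error)**.** *Suppose that Assumption A holds and that $T^{-1}\sum_t\|C_t^\top e_t\|^2=O_p(N)$. Then $b=O_p(1/N)$, $\widehat H-H=o_p(1)$, and*

$$\widehat\theta-\theta^0=H^{-1}(Z+b)+O_p\big(N^{-1/2}\|Z\|+N^{-3/2}\big).$$

The error condition follows from our Assumption B(1), and also from Assumption E of KPS. When $T/N\to0$, Proposition 1 and Assumption D give the conclusion of their Theorem 3.a, without conditional independence or a constant instrument second moment. When $T/N$ does not vanish, $b$ is the bias that they conjecture.

## 4.2 Asymptotic Error with Generic Weights

Define

$$\epsilon=\frac1{\sqrt{NT}}\Big(1+\sqrt{T_*/N}\Big).$$

**Theorem 1** (Generic Weights)**.** *Suppose that Assumptions A and B and Conditions W.1–3 hold, that $r\asymp\epsilon$, and that $(\epsilon+1/N)/\rho\to0$. Then*

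$$\sqrt{NT}(\widetilde\theta-\theta^0)=H^{-1}\sqrt{NT}Z+O_p\big(\sqrt{T_*/N}\big)+o_p(1).$$

## 4.3 Asymptotic Error in the Specific Cases

Verifying W.1–3 for the two examples gives our main result.

**Theorem 2** (Specific Weights)**.** *Suppose that Assumptions A–C hold, together with one of the following.*

- *(i) The instruments are strictly exogenous and differencing weights are used.*
- *(ii) Recursive weights are used and $\sum_{t\ge2}\|\Sigma_t-\Sigma_{t-1}\|_{\rm op}\le\kappa$.*
- *(iii) Recursive weights are used, $\rho$ is fixed, and Assumption C holds with every date $t>h$ mobile.*

*In cases (ii) and (iii), the instruments need only be predetermined.*

*(2.a) If $T_*/N\to0$ and $r=(NT)^{-1/2}$, then $\sqrt{NT}(\widetilde\theta-\theta^0)=H^{-1}\sqrt{NT}Z+o_p(1)$. Under Assumption D,*

$$\sqrt{NT}(\widetilde\theta-\theta^0)\xrightarrow{d}{\rm Normal}\big(0,(H^0)^{-1}\mathbb V(H^0)^{-1}\big).$$

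*(2.b) If $T_*\le T$, $N\rho\to\infty$ and $r\asymp\epsilon$, then $\widetilde\theta-\theta^0=O_p(\epsilon)$.*

Comparison with Proposition 1 shows that the bias is removed at no first-order cost in variance.

## 4.4 Standard Errors and Other Normalizations

Let $z_{t,j}=N^{-1/2}e_t^\top D_t^j(\theta^0)f_t$ and $\widehat z_{t,j}=N^{-1/2}x_t^\top D_t^j(\widehat\theta)\widehat f_t$.

**Proposition 2** (Feasible Inference)**.** *Suppose that Assumption A and case (MD) of Lemma 1 hold, and that $T^{-1}\sum_t\mathbb E[z_tz_t^\top|\mathfrak F_t]\xrightarrow{p}\mathbb V$ for a constant matrix $\mathbb V$. Then*

$$\sqrt{NT}Z\xrightarrow{d}{\rm Normal}(0,\mathbb V),\qquad\widehat{\mathbb V}:=\frac1T\sum_t\widehat z_t\widehat z_t^\top\xrightarrow{p}\mathbb V.$$

Standard errors clustered by date are therefore valid in this case.

For another normalization, let $\gamma(\theta)$ be the vectorized, possibly sample-dependent representative of $\Gamma(\theta)$. Suppose that its first two derivatives are $O_p(1)$ uniformly near $\theta^0$. Under the conditions of (2.a), Taylor's theorem gives

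$$\gamma(\widetilde\theta)-\gamma(\theta^0)=\partial\gamma(\theta^0)H^{-1}Z+o_p\big((NT)^{-1/2}\big).$$

This is also the expansion of least squares around the normalized truth when $T/N\to0$.

The orthonormal normalization $\Theta_{\rm Y}$ of KPS is an example. When its eigenvalues stay separated and signs are aligned, it is a smooth function of $\Gamma(\theta)$ and the sample second moment of $B_t^+(\theta)x_t$. These vectors and their first two derivatives are bounded by a multiple of $\|f_t\|+\|C_t^\top e_t/N\|$.

# 5 Necessity of the Rate Condition

Take nonrandom instruments that satisfy Assumption A(1) and move by at most order $\rho$:

$$\max_t\|C_t-\bar C\|_{\rm op}\le\kappa\rho\sqrt N\quad\text{for some matrix }\bar C. \tag{7}$$

Let $\mathcal P(v)$ be the class of models with $\|\theta^0\|\le1$ in which all $f_t\sim{\rm Normal}(0,\mathbb I_K)$ and $e_t\sim{\rm Normal}(0,\Sigma_t)$ are independent, $\|\Sigma_t-\mathbb I_N\|_{\rm op}\le1/2$, and (3) holds. For a large enough $\kappa$, these models satisfy Assumptions A and B. The benchmark variance in each model is

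$$\mathbb W=(\mathbb EH)^{-1}{\rm Var}(\sqrt{NT}Z)(\mathbb EH)^{-1}.$$

**Theorem 3** (Lower Bounds)**.** *Let the instruments satisfy A(1) and (7).*

*(3.a) There is $c>0$ such that, for all large $N,T$, every estimator $\check\theta$ satisfies*

$$\sup_{\mathcal P(v)}\Pr\bigg\{\|\check\theta-\theta^0\|\ge\frac c{\sqrt{NT}}\bigg(1+\sqrt{\frac{\min\{T,T_*\}}N}\bigg)\bigg\}\ge\frac14.$$

*(3.b) If $\min\{T,T_*\}/N\not\to0$, no estimator satisfies $\sqrt{NT}\,\mathbb W^{-1/2}(\check\theta-\theta^0)\xrightarrow{d}{\rm Normal}(0,\mathbb I_p)$ along all sequences of models in $\mathcal P(v)$.*

*(3.c) For $\kappa\ge6$, large $N$, and every $\rho\in[T^{-1/2},1/6]$, such instruments can be chosen so that Assumption C also holds throughout $\mathcal P(v)$.*

For the instruments in (3.c), use $\widehat\theta$ when $T\le T_*$, and use $\widetilde\theta$ with differencing weights otherwise. By Propositions 1–2 and Theorem 2, this attains the limit in (3.b) whenever $\min\{T,T_*\}/N\to0$. The condition is therefore necessary and sufficient.

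The same choice, with $r\asymp\epsilon$, attains the rate in (3.a) whenever $T\le T_*$ or $N\rho\to\infty$. Since $T_*<T$ implies $\rho>T^{-1/2}$, this covers all panels with $T=o(N^2)$. We do not determine the minimax rate when $T_*\ll T$ and $\rho=O(1/N)$.

The gain over least squares can be a gain in rate. Appendix B.8 gives a model with fixed $\rho$ and constant $\Sigma_t$ in which $\mathbb Eb_1=1/(4N)$. When $T\gg N$, the error of least squares in that model is of exact order $1/N$, while that of $\widetilde\theta$ is of order $(NT)^{-1/2}$.

# 6 Conclusion

Time-varying loadings allow IPCA to separate factors from cross-sectional dependence of unknown form. For centered $\sqrt{NT}$ inference, the length of the panel can be replaced by $T_*$, which compares changes in the error covariances with changes in the loadings. The resulting condition cannot be weakened. Our analysis is confined to balanced panels with a fixed number of instruments and a known number of strong factors.

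# Appendix

## A Notation and Conventions

The symbols $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ denote the Euclidean or Frobenius norm, the operator norm and the nuclear norm. We write $\langle X,Y\rangle={\rm tr}(X^\top Y)$, and ${\rm off}(X)$ for $X$ with its diagonal set to zero. Constants implicit in $\lesssim$ do not depend on $N$, $T$, $t$ or $\theta$. A weight or inverse that is undefined is set to zero, which happens only with vanishing probability.

**Throughout Appendix B, $x_t$, $C_t$, $\bar C$ and $e_t$ are divided by $\sqrt N$.** The weights and $\Sigma_t$ are unchanged. The factor $1/(NT)$ in $H$, $Z$, $S$ and $b$ becomes $1/T$. Assumption B becomes

$$\mathbb E\Big(\sum_tu_t^\top e_t\Big)^2\le\frac\kappa N\mathbb E\sum_t\|u_t\|^2,\qquad\mathbb E\Big(\sum_t\Big\langle A_t,e_te_t^\top-\frac{\Sigma_t}N\Big\rangle\Big)^2\le\frac\kappa{N^2}\mathbb E\sum_t\|A_t\|_*^2. \tag{8}$$

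In each proof, $\mathcal E$ is an event of probability approaching one on which the assumed sample bounds hold. Pathwise inequalities are asserted on $\mathcal E$.

## B Proofs

### B.1 Proof of Lemma 1

The variables $u_t^\top e_t$ and $\langle A_t,e_te_t^\top-\Sigma_t/N\rangle$ have mean zero given $\mathfrak F_t$. The first has conditional variance at most $\sqrt\kappa\|u_t\|^2/N$. For the second, write $A_t=\sum_l\lambda_lq_lq_l^\top$ with unit vectors $q_l$. Minkowski's inequality bounds the conditional $L^2$ norm of $\sum_l\lambda_l(q_l^\top e_t)^2$ by $\sqrt\kappa\|A_t\|_*/N$.

In case (MD), terms at different dates are uncorrelated, which gives (8). In case (SD), the conditional variance of each sum is at most $1+2\sum_k\alpha_k$ times the sum of the conditional variances. □

### B.2 Two Matrix Lemmas

**Lemma 2.** *(a) If $X$ has rank at most $k$, then $\|{\rm off}(X)\|_*\le2\sqrt k\,\|{\rm off}(X)\|$.*

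*(b) Let $X$ be symmetric and let $P$ be an orthogonal projection with $\max_iP_{ii}\le1/4$, both of rank at most $k$. There is a hollow $F$ with $FP=XP$ and $\|F\|_*\le6\sqrt{3k}\,\|X\|$.*

*Proof.* (a) We use the standard decoupling identity (Vershynin, 2018, Section 6.1). Let $\Delta$ be diagonal with independent Bernoulli$(1/2)$ entries, and put $X'=\Delta X(\mathbb I-\Delta)$. Then ${\rm off}(X)=4\mathbb EX'$, the rank of $X'$ is at most $k$, and $\mathbb E\|X'\|^2=\|{\rm off}(X)\|^2/4$. Hence

$$\|{\rm off}(X)\|_*\le4\sqrt k\,\mathbb E\|X'\|\le2\sqrt k\,\|{\rm off}(X)\|.$$

(b) Put $M=\mathbb I-P$. For diagonal $\Lambda$,

$$\langle\Lambda,M\Lambda M\rangle=\|\Lambda\|^2-2\,{\rm tr}(P\Lambda^2)+\|P\Lambda P\|^2\ge\tfrac12\|\Lambda\|^2.$$

There is therefore a unique diagonal $\Lambda$ for which $M\Lambda M$ and $X$ have the same diagonal, and $\|\Lambda\|\le2\|X\|$. Set $F=X-M\Lambda M$. This matrix is hollow, $FP=XP$, and $\|F\|\le3\|X\|$. Since $F={\rm off}(X+P\Lambda+M\Lambda P)$, part (a) applies with rank $3k$. □

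Taking $X=G_t$ and $P=\mathbb I-M_t$ gives the matrix $F_t$ of Section 3.2, with $\|F_t\|_*\lesssim1$. In particular, (6) is feasible.

**Lemma 3.** *Let $t$ be mobile, and let $Y\in\mathbb R^{N\times K}$ be such that $\Xi=B_t^\top Y$ is symmetric. There are hollow $F_1,F_2$ with*

$$F_aB_{t_a}=0,\qquad(F_1+F_2)B_t=Y,\qquad\|F_a\|_*\lesssim\|Y\|/\rho^2.$$

*If $\Xi=0$, the last bound improves to $\|F_a\|_*\lesssim\|Y\|/\rho$.*

*Proof.* Write $B=B_t$ and $J=[J_1,J_2]$. Then $B_{t_a}=B\Phi_a+J_a$, where $\Phi_a=B^+B_{t_a}$ is bounded. Let $\sigma=\sigma_{\min}(J)$. By (4), $\rho\le\sigma\lesssim1$. Define

$$[V_1,V_2]=J(J^\top J)^{-1},\qquad U_a=B^{+\top}-V_a\Phi_a^\top.$$

We have $V_a^\top B=0$, $V_a^\top J_a=\mathbb I_K$ and $V_1^\top J_2=0$. It follows that

$$U_a^\top B=\mathbb I_K,\qquad U_a^\top B_{t_a}=0,\qquad\|U_a\|\lesssim1/\sigma.$$

Put $Y'=Y-U_1\Xi$, so that $B^\top Y'=0$. Split it as $Y_2=V_1J_1^\top Y'$ and $Y_1=Y'-Y_2$. Then $B^\top Y_a=0$ and $J_a^\top Y_a=0$, hence $B_{t_a}^\top Y_a=0$. Also $\|Y_a\|\le2\sigma_{\max}(J)\|Y'\|/\sigma$.

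The symmetric matrices

$$X_1=U_1\Xi U_1^\top+Y_1U_1^\top+U_1Y_1^\top,\qquad X_2=Y_2U_2^\top+U_2Y_2^\top$$

have rank at most $2K$ and satisfy $X_aB_{t_a}=0$ and $(X_1+X_2)B=Y$. By (4),

$$\|X_a\|\lesssim\|\Xi\|/\rho^2+\|Y'\|/\rho.$$

In general $\|Y'\|\lesssim\|Y\|/\rho$, and $Y'=Y$ if $\Xi=0$. Finally, apply Lemma 2(b) to each $X_a$, with $P$ the projection onto the columns of $[B_t,B_{t_1},B_{t_2}]$. □

The matrices $F_{t,a}$ of Section 3.2 correspond to $Y=D_t/2$. Here $\Xi=0$, so $\|F_{t,a}\|_*\lesssim1/\rho$.

### B.3 Preparations and Proof of Proposition 1

Write

$$\delta=\|\theta-\theta^0\|,\quad d_t=C_t(\Gamma^0-\Gamma(\theta))f_t,\quad w_t=\|C_t^\top e_t\|,\quad\bar w^2=\frac1T\sum_tw_t^2.$$

Then $\|d_t\|\lesssim\delta\|f_t\|$. Each of $D_t^j$ and $B_t^{+\top}$ has the form $C_tX$, and $G_t^j$ has the form $C_tXC_t^\top$. In every case $X$ is a smooth function of $\theta$ and $C_t^\top C_t$. By A(1), it is bounded and Lipschitz in $\theta$ on bounded sets, uniformly in $t$.

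**Curvature.** For $a\in\mathbb R^p$, let $\Delta=\sum_ja_jE_j$. Then

$$a^\top Ha=\frac1T\sum_t\min_g\|C_t(\Delta f_t-\Gamma^0g)\|^2\gtrsim\frac1T\sum_t\|\Delta f_t\|^2\gtrsim\|a\|^2. \tag{9}$$

The first inequality uses A(1) and the fact that the top block of $\Delta f_t-\Gamma^0g$ is $-g$, which implies $\|\Delta f_t\|\le(1+\|\Gamma^0\|)\|\Delta f_t-\Gamma^0g\|$. The second uses A(2).

**Score identity.** Substitute $x_t=B_t(\theta)f_t+d_t+e_t$. For any symmetric weights satisfying (5),

$$S(\theta)=Z-H(\theta-\theta^0)+\zeta(\theta), \tag{10}$$

where

$$\zeta_j(\theta)=\frac1T\sum_t(d_t+e_t)^\top\big(D_t^j(\theta)-D_t^j(\theta^0)\big)f_t+\frac1T\sum_t(d_t+e_t)^\top A_t^j(\theta)(d_t+e_t).$$

*Proof of Proposition 1.* By hypothesis, $\bar w^2=O_p(1/N)$. Let $(\widehat\Gamma,\{\widehat f_t\})$ minimize the sum of squares, and put $g_t=\widehat\Gamma\widehat f_t-\Gamma^0f_t$. Comparison with the true parameters gives

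$$\sum_t\|C_tg_t\|^2\le2\sum_tg_t^\top C_t^\top e_t,$$

so $T^{-1}\sum_t\|g_t\|^2\lesssim\bar w^2$.

Let $\widehat P$ project onto the columns of $\widehat\Gamma$. Since $(\mathbb I-\widehat P)g_t=-(\mathbb I-\widehat P)\Gamma^0f_t$, Assumption A(2) yields $\|\Gamma^0-\widehat P\Gamma^0\|\lesssim\bar w$. For small $\bar w$, the top block of $\widehat P\Gamma^0$ is close to $\mathbb I_K$. Multiplying by its inverse shows that $\widehat\theta$ is well defined and that $\delta\lesssim\bar w$ at $\theta=\widehat\theta$.

Now use (10) with the weights $G_t^j$. The Lipschitz bounds and the Cauchy–Schwarz inequality give

$$\|b\|\lesssim\bar w^2,\qquad\|\zeta(\widehat\theta)-b\|\lesssim\delta(\delta+\bar w+\bar w^2)\lesssim\delta\bar w.$$

The first-order condition therefore reads $\widehat\theta-\theta^0=H^{-1}(Z+b)+O(\delta\bar w)$. This implies $\delta\lesssim\|Z\|+\bar w^2$, and the expansion follows.

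Finally,

$$\|\widehat f_t-f_t\|=\|B_t^+(\widehat\theta)(d_t+e_t)\|\lesssim\delta\|f_t\|+w_t, \tag{11}$$

so $\|\widehat H-H\|\lesssim\bar w$. □

### B.4 Proof of Theorem 1

Put $\nu=\sqrt{T_*}/(N\sqrt T)$. Then $\epsilon=(NT)^{-1/2}+\nu$ and $1/(N\rho\sqrt T)\le\nu$.

**Step 1: Truncation.** Suppose that the $u_t$ have the measurability required in B(1), and that $\sum_t\|u_t\|^2\le\beta$ on $\mathcal E$ for a nonrandom $\beta$. Replacing $u_t$ by $u_t\mathbf 1\{\sum_{s\le t}\|u_s\|^2\le\beta\}$ preserves measurability and changes nothing on $\mathcal E$. Thus (8) gives

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\Big(\sum_tu_t^\top e_t\Big)^2\Big]\le\kappa\beta/N.$$

The same argument applies to the quadratic inequality in (8).

In particular, $Z=O_p((NT)^{-1/2})$. Using one date and one column of $C_t$ at a time gives $\bar w^2=O_p(1/N)$. Since $r_0\asymp\epsilon+1/N$, Proposition 1 yields $\widehat\theta-\theta^0=O_p(r_0)$. By hypothesis, $r_0/\rho\to0$.

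**Step 2: The remainder at a fixed point.** We claim that, for each nonrandom $\theta$ with $\delta\le1/\kappa$,

$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\zeta(\theta)\|^2\big]^{1/2}\lesssim\delta^2/\rho+\nu. \tag{12}$$

Split $\zeta_j$ according to its degree in $e_t$.

The terms without $e_t$ are bounded by a multiple of $\delta^2T^{-1}\sum_t(1+\|A_t^j\|)\|f_t\|^2$. By the Cauchy–Schwarz inequality, W.2 and A(2), this is $O(\delta^2/\rho)$.

The linear terms equal $T^{-1}\sum_tu_t^\top e_t$, where

$$u_t=\big(D_t^j(\theta)-D_t^j(\theta^0)\big)f_t+2A_t^jd_t.$$

These vectors have the required measurability by W.1. Assumption A(2) gives $\max_t\|f_t\|^2\le\sqrt{\kappa T}$, so $\sum_t\|u_t\|^2\lesssim\delta^2T^{3/2}/\rho^2$. By Step 1, the linear terms contribute at most a multiple of

$$\frac{\delta}{\rho N^{1/2}T^{1/4}}\le\frac1\rho\Big(\delta^2+\frac1{N\sqrt T}\Big)\le\frac{\delta^2}\rho+\nu.$$

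The quadratic terms equal

$$\frac1T\sum_t\Big\langle A_t^j,e_te_t^\top-\frac{\Sigma_t}N\Big\rangle+\frac1{NT}\sum_t\langle A_t^j,\Sigma_t\rangle.$$

The first contributes $O(1/(N\rho\sqrt T))$ by W.2 and Step 1. The second is $O(\nu)$ by W.3. This proves (12).

**Step 3: The coarse iterations.** By (10),

$$\theta_{(k+1)}-\theta^0=(\mathbb I-\widehat H^{-1}H)(\bar\theta_{(k)}-\theta^0)+\widehat H^{-1}\big(Z+\zeta(\bar\theta_{(k)})\big). \tag{13}$$

Fix $\alpha>0$. By (9), Proposition 1 and Step 1, there are constants $c_1$ and $\lambda\ge\sqrt p$ with the following property. For large $N,T$, with probability at least $1-\alpha$, the event $\mathcal E$ occurs and

$$\|\widehat\theta-\theta^0\|\le\lambda r_0,\quad\|\mathbb I-\widehat H^{-1}H\|_{\rm op}\le\tfrac1{16},\quad\|\widehat H^{-1}\|_{\rm op}\le c_1,\quad c_1\|Z\|\le\lambda r/8.$$

Call step $k$ *good* if $c_1\|\zeta(\theta)\|\le\lambda r_k/4$ at every $\theta\in r_k\mathbb Z^p$ within $2\lambda r_k$ of $\theta^0$. If $\|\theta_{(k)}-\theta^0\|\le\lambda r_k$, then $\bar\theta_{(k)}$ is one of these points. At a good step, (13) therefore gives

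$$\|\theta_{(k+1)}-\theta^0\|\le\big(\tfrac18+\tfrac18+\tfrac14\big)\lambda r_k=\lambda r_k/2.$$

These lattice points are nonrandom, and their number is bounded in terms of $\lambda$ and $p$. By (12) and Chebyshev's inequality, the probability that $\mathcal E$ occurs and step $k$ is not good is at most $c_\lambda(r_k^2/\rho^2+\nu^2/r_k^2)$.

Both terms are geometric in $k$, and $\nu\lesssim r$. Their sum over $k<m-\ell$ is therefore at most $c_\lambda'(r_0^2/\rho^2+4^{-\ell})$. Choose a fixed integer $\ell$ that makes this eventually smaller than $\alpha$. With probability at least $1-2\alpha$,

$$\|\theta_{(k)}-\theta^0\|\le\lambda2^\ell r\qquad\text{at }k=\max\{m-\ell,0\}.$$

**Step 4: The last iterations.** Suppose that $k\ge m-\ell$ and $\|\theta_{(k)}-\theta^0\|\le\lambda'r$ for a constant $\lambda'$. Then $\bar\theta_{(k)}$ lies in a nonrandom set of boundedly many points of $r\mathbb Z^p$, all within $O(r)$ of $\theta^0$. By (12), the maximum of $\|\zeta\|$ over this set is

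$$O_p(r^2/\rho+\nu)=o_p(r)+O_p(\nu). \tag{14}$$

By (13), there is a constant $\lambda''$ such that $\|\theta_{(k+1)}-\theta^0\|\le\lambda''r$ outside a further event of probability $\alpha/(\ell+1)$. Repeat this at most $\ell$ times. Since $\alpha$ was arbitrary, $\theta_{(m)}-\theta^0=O_p(r)$.

A last application of (13) and (14) gives

$$\widetilde\theta-\theta^0=H^{-1}Z+o_p(r)+O_p(\nu).$$

As $r\asymp(NT)^{-1/2}+\nu$, this is the claim. □

### B.5 Proof of Theorem 2

Condition W.1 and equation (5) hold by construction. We verify the bounds in W.2 and W.3 for fixed $j$ and $\theta$.

**Case (i).** Each $A_t$ is a sum of at most $2h+2$ matrices with nuclear norm $O(1/\rho)$, which gives W.2. Moreover,

$$\sum_t\langle A_t,\Sigma_t\rangle=\sum_{t\text{ mobile}}\sum_{a=1}^2\langle F_{t,a},\Sigma_t-\Sigma_{t_a}\rangle+\sum_{t\text{ not mobile}}\langle F_t,\Sigma_t\rangle.$$

The first sum is bounded by a multiple of $\rho^{-1}\sum_t\|\Sigma_t-\Sigma_{t-1}\|_{\rm op}\le v\sqrt T/\rho$. The second is $O(\sqrt T/\rho)$ by Assumption C. This gives W.3.

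**Size of the recursive weights.** Let $R_t=A_1+\dots+A_t$, with $R_0=0$, and let $\mathcal N_t$ be the space of hollow $W$ with $WB_t=0$. By (6), $R_t$ is the shortest element of an affine space parallel to $\mathcal N_t$. Hence

$$R_t\perp\mathcal N_t. \tag{15}$$

Among symmetric matrices, the orthogonal complement of $\mathcal N_t$ is the sum of the diagonal matrices and $\{X:M_tXM_t=0\}$. Matrices in the latter space have rank at most $2K$. Thus $R_t$ and $A_t=R_t-R_{t-1}$ are off-diagonal parts of matrices of rank at most $4K$. Lemma 2(a) gives

$$\|R_t\|_*\lesssim\|R_t\|,\qquad\|A_t\|_*\lesssim\|A_t\|. \tag{16}$$

For every hollow solution $F$ of (5), we have $A_t-F\in\mathcal N_t$. Expanding $\|R_t-A_t\|^2$ and using (15) gives

$$\|R_t\|^2-\|R_{t-1}\|^2+\|A_t\|^2=2\langle R_t,A_t\rangle=2\langle R_t,F\rangle. \tag{17}$$

At a date that is not mobile, take $F=F_t$. The right side is then $O(\|R_t\|)$. At a mobile date, take $F=F_{t,1}+F_{t,2}$. Since $F_{t,a}\in\mathcal N_{t_a}$, applying (15) at date $t_a$ gives

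$$|\langle R_t,F_{t,a}\rangle|=|\langle R_t-R_{t_a},F_{t,a}\rangle|\lesssim\frac1\rho\sum_{t-h<s\le t}\|A_s\|.$$

Let $q^2=\max_{n\le T}\big(\|R_n\|^2+\sum_{t\le n}\|A_t\|^2\big)$, and sum (17) up to the maximizing $n$. The dates that are not mobile contribute $O(q\sqrt T/\rho)$ by Assumption C. The mobile dates contribute at most the same order, because $\sum_t\|A_t\|\le q\sqrt T$. Hence

$$q\lesssim\sqrt T/\rho. \tag{18}$$

Together with (16), this proves W.2.

**Case (ii).** Summation by parts gives

$$\sum_t\langle A_t,\Sigma_t\rangle=\langle R_T,\Sigma_T\rangle-\sum_{t\ge2}\langle R_{t-1},\Sigma_t-\Sigma_{t-1}\rangle. \tag{19}$$

By (16) and (18), this is $O(\sqrt T/\rho)$, which proves W.3.

**Case (iii).** For $t>h$, apply Lemma 3 with $Y=R_tB_t$. As $\rho$ is fixed, the resulting matrices satisfy $\|F_a\|\lesssim\|R_t\|$. Also $R_t-F_1-F_2\in\mathcal N_t$. Using (15) at $t$, $t_1$ and $t_2$, we obtain

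$$\|R_t\|^2=\sum_{a=1}^2\langle R_t-R_{t_a},F_a\rangle\lesssim\|R_t\|\sum_{t-h<s\le t}\|A_s\|.$$

So $\|R_t\|\lesssim\sum_{t-h<s\le t}\|A_s\|$, and this bound is trivial for $t\le h$. By (18), $\sum_t\|R_t\|^2\lesssim T$. The Cauchy–Schwarz inequality and (16) now bound (19) by a multiple of $(1+v)\sqrt T$, which proves W.3.

**Conclusion.** Under (2.a), $\epsilon\asymp(NT)^{-1/2}$ and $1/\rho\le\sqrt{T_*}=o(\sqrt N)$. Under (2.b), $\epsilon\le(NT)^{-1/2}+1/N$, $\rho\ge T^{-1/2}$ and $N\rho\to\infty$. In both cases $(\epsilon+1/N)/\rho\to0$, and Theorem 1 applies. □

### B.6 Proof of Proposition 2

Multiply $z_t$ by the indicator that A(1) holds at date $t$ and that $\sum_{s\le t}\|f_s\|^4\le\kappa T$. This indicator is $\mathfrak F_t$-measurable and equals one on $\mathcal E$. The resulting martingale differences satisfy $\sum_t\mathbb E\|z_t\|^4\lesssim T$, which implies the Lindeberg condition for $z_t/\sqrt T$.

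A martingale array that satisfies this condition, and whose conditional variance converges in probability to a constant, is asymptotically normal with that variance (Hall and Heyde, 1980, Section 3.2). This gives the first claim. The fourth-moment bound also gives

$$\frac1T\sum_t\big(z_tz_t^\top-\mathbb E[z_tz_t^\top|\mathfrak F_t]\big)\to0\quad\text{in }L^2.$$

In rescaled units, $\widehat z_{t,j}=\sqrt N(d_t+e_t)^\top D_t^j(\widehat\theta)\widehat f_t$, with $d_t$ and $\delta$ evaluated at $\widehat\theta$. The Lipschitz bounds and (11) imply

$$\|\widehat z_t-z_t\|\lesssim\sqrt N\big(\delta\|f_t\|^2+w_t^2\big).$$

Proposition 1 gives $N\delta^2=O_p(1/T+1/N)$. The fourth-moment condition gives $T^{-1}\sum_tw_t^4=O_p(N^{-2})$. Hence $T^{-1}\sum_t\|\widehat z_t-z_t\|^2=o_p(1)$, and the second claim follows. □

### B.7 Proof of Theorem 3

**Two families of alternatives.** The null model has $\theta^0=0$ and $\Sigma_t=\mathbb I$. Evaluate $B_t$, $M_t$ and $D_t=D_t^1$ at zero. Under the null, the $x_t$ are independent Gaussian vectors with covariance $B_tB_t^\top+\mathbb I/N$.

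The alternatives have parameter $\theta^1=(\delta,0,\dots,0)^\top$, with $\delta\le1$. Put

$$\Xi=\Gamma(\theta^1)\Gamma(\theta^1)^\top-\Gamma(0)\Gamma(0)^\top,\qquad Y_t=C_t\Xi C_t^\top,\qquad\bar Y=\bar C\Xi\bar C^\top.$$

By (7), $\|Y_t\|+\|\bar Y\|\lesssim\delta$ and $\|Y_t-\bar Y\|\lesssim\delta\rho$. For $\eta\in[0,1]$, consider two choices of error covariance. Here $c_0$ is a sufficiently small constant.

| Family | $\Sigma_t$ | Change in ${\rm Var}(x_t)$ | Belongs to $\mathcal P(v)$ if |
|---|---|---|---|
| I | $\mathbb I-\eta NY_t$ | $(1-\eta)Y_t$ | $\eta N\delta\le c_0\min\{1,v/(\rho\sqrt T)\}$ |
| II | $\mathbb I-\eta N\bar Y$ | $(1-\eta)Y_t+\eta(Y_t-\bar Y)$ | $\eta N\delta\le c_0$ |

Let $Q_t=(B_tB_t^\top+\mathbb I/N)^{-1/2}$, and let $X_t$ be the change in ${\rm Var}(x_t)$ multiplied on both sides by $Q_t$. If $\mu=\max_t\|X_t\|\le1/2$, the Kullback–Leibler divergence of the alternative from the null satisfies

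$${\rm KL}=\frac12\sum_t\big[{\rm tr}X_t-\log\det(\mathbb I+X_t)\big]\le\frac{1+2\mu}4\sum_t\|X_t\|^2. \tag{20}$$

We have $Q_tM_t=\sqrt NM_t$, $\|Q_t(\mathbb I-M_t)\|_{\rm op}\lesssim1$ and $\|Q_tB_t\|_{\rm op}\le1$. Also

$$Y_t=\delta\big(C_tE_1B_t^\top+B_tE_1^\top C_t^\top\big)+\delta^2C_tE_1E_1^\top C_t^\top.$$

With remainders measured in Frobenius norm, it follows that

$$Q_tY_tQ_t=\delta\sqrt N\big(D_tB_t^\top Q_t+Q_tB_tD_t^\top\big)+O(\delta+N\delta^2), \tag{21}$$

$$Q_t(Y_t-\bar Y)Q_t=NM_t(Y_t-\bar Y)M_t+O(\sqrt N\delta\rho). \tag{22}$$

The leading term of (21) has squared norm at most $2N\delta^2\|D_t\|^2$. The leading term of (22) has norm $O(N\delta\rho)$. The two are orthogonal, because $M_tQ_tB_t=0$.

**Proof of (3.a).** For a small constant $c$, consider three alternatives.

1. With $\eta=0$ and $\delta=c/\sqrt{NT}$, equations (20) and (21) give ${\rm KL}\lesssim c^2$.
2. In family II, with $\eta=1$ and $\delta=c/(N\rho\sqrt T)$, equations (20) and (22) give ${\rm KL}\lesssim c^2$.
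3. In family I, with $\eta=1$ and $\delta=cN^{-1}\min\{1,v/(\rho\sqrt T)\}$, we have ${\rm KL}=0$.

All three belong to $\mathcal P(v)$. The largest of the three values of $\delta$ is at least a constant multiple of the rate in (3.a). Choose $c$ so that ${\rm KL}\le1/2$. Pinsker's inequality bounds the total variation distance by $1/2$. Any estimator therefore errs by at least $\delta/2$, with probability at least $1/4$, under the null or under the alternative.

**Proof of (3.b).** Pass to a subsequence on which $T\gtrsim N$, $T_*\gtrsim N$, and either $v\ge1$ throughout or $v<1$ throughout. We may also assume that $\mathbb EH\to H^0$ under the null. The argument for (9) shows that $H^0$ is positive definite. Take $\delta=(NT)^{-1/2}$.

If $v\ge1$, then $\sqrt N\rho\lesssim v$, and we use family I. If $v<1$, then $\sqrt N\rho\lesssim1$, and we use family II. In either case, the alternative belongs to $\mathcal P(v)$ for every sufficiently small fixed $\eta>0$.

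The remainder in (21) is $o(T^{-1/2})$. In the second case, so is the remainder in (22), and the leading term of (22) is $O(T^{-1/2})$. Since $\mathbb EH_{11}=T^{-1}\sum_t\|D_t\|^2$, orthogonality and (20) give

$$\limsup{\rm KL}\le\tfrac12(1-\eta)^2H^0_{11}+c_2\eta^2,$$

where $c_2$ does not depend on $\eta$. Fix $\eta$ small enough that this bound is strictly below $H^0_{11}/2$.

Suppose that $\check\theta$ has the property in (3.b). Under the null, $\mathbb W=(\mathbb EH)^{-1}$, so $\sqrt{NT}\check\theta$ converges to ${\rm Normal}(0,(H^0)^{-1})$. Under the alternative, the eigenvalues of $\mathbb W$ are bounded above and away from zero. Along a further subsequence, $\sqrt{NT}\check\theta$ thus converges to a normal law with mean $(1,0,\dots,0)^\top$.

Whatever its covariance, the divergence of this law from the null limit is at least $H^0_{11}/2$. But the divergence cannot increase under a measurable map, and it is jointly lower semicontinuous under weak convergence. Hence $\liminf{\rm KL}\ge H^0_{11}/2$, a contradiction.

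**Proof of (3.c).** Split the first $4L$ columns of the orthonormal discrete cosine basis into $N\times L$ matrices $O_0,\dots,O_3$. Their squared entries are at most $2/N$. With $\tau=6\rho\le1$, set

$$C_t=O_0+\tau O_{1+(t\bmod3)}.$$

Then $C_t^\top C_t=(1+\tau^2)\mathbb I_L$, all relevant leverages are at most $8L/N$, and (7) holds with $\bar C=O_0$.

For $\|\theta\|\le2$, the singular values of $\Gamma(\theta)$ lie in $[1,3]$. For $t\ge3$, take $(t_1,t_2)=(t-1,t-2)$. Since $J=M_t[B_{t-1}-B_t,B_{t-2}-B_t]$, we have $\sigma_{\max}(J)\le6\tau$. Projecting onto the columns of $O_1,O_2,O_3$ gives

$$\sigma_{\min}(J)\ge\sigma_{\min}([B_t,B_{t-1},B_{t-2}])\ge\tau.$$

Thus (4) holds at every date $t\ge3$. □

### B.8 The Example in Section 5

Use the preceding instruments with $\tau=1$, let $\theta^0=0$, and take Gaussian errors with

$$\Sigma_t=\mathbb I+\tfrac12O_0\big(E_1\Gamma^{0\top}+\Gamma^0E_1^\top\big)O_0^\top.$$

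This model belongs to $\mathcal P(0)$. Here $B_t^+=B_t^\top/2$, $D_t^1=C_tE_1$ and $O_0^\top C_t=\mathbb I_L$. Therefore

$$\mathbb Eb_1=\frac1{NT}\sum_t{\rm tr}\big(B_t^+\Sigma_tD_t^1\big)=\frac1{4N}.$$

Independence over time gives $b-\mathbb Eb=O_p(1/(N\sqrt T))$. By Proposition 1, the least squares error is of exact order $1/N$ when $T/N\to\infty$.
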